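# Optimal Reconstruction of Hidden Permutations in the Average-Precision (AP) Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to reconstruct the center of the AP model, a variant of the Mallows model in which inversions near the top of a ranking cost more than inversions near the bottom. For $n$ items and dispersion $\beta=\Omega(1/n)$, De Stefani, Epasto, Upfal and Vandin (2016) state that $O(\lceil\log n/(\beta n)\rceil)$ samples suffice. We show that this statement is false and replace it with a sharp result for every $\beta>0$. For a fixed failure probability, the optimal number of samples is $(\ln n-\frac32\ln\ln n+\mathrm{const}+o(1))/I+O(1)$, with an explicit constant and an explicit rate $I$ of order $\min(\beta,\beta^2)$. We give a nearly linear time algorithm that does not know $\beta$ and whose failure probability is within a factor $1+1/n$ of the best possible, for every dispersion and sample size. We also obtain tight bounds on all swap probabilities, and the sharp sample complexity of reconstructing the first $k$ positions.

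## 1 Introduction

Recovering a true order from noisy rankings is a basic task in statistics, social choice and information retrieval. In the classical model of Mallows (1957), the probability of a ranking decays exponentially in its number of inversions with respect to a hidden *center*. Every inversion has the same cost, although in applications the top of a ranking is often its most reliable part.

De Stefani et al. (2016) introduced the *AP model* to capture this feature. It weights inversions as in the AP correlation statistic (Yilmaz, Aslam, and Robertson 2008). Their main quantitative result is a bound on the probability that two items are swapped (their Theorem 6). From it they deduce that sorting by majority vote reconstructs the center with high probability from $O(\lceil\log n/(\beta n)\rceil)$ samples when $\beta>c\ln2/n$, $c>2$. For smaller $\beta$ they give a consistent estimator, without a rate.

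That swap bound is incorrect, and no algorithm achieves the stated number of samples. At $\beta=4/n$, for instance, the stated number is $O(\log n)$ and the true one is $\Theta(n^2\log n)$. We therefore cannot lower the stated bound. We instead solve the reconstruction problem optimally, for all $\beta>0$. Our contributions are the following.

- We determine the log-odds of every swap up to absolute constant factors (Theorem 1).
- We give an algorithm that, on $T$ samples, runs in expected time $O(Tn\log n)$ and fails with probability at most $1+1/n$ times the optimum. The optimum is taken over all estimators, including those that know $\beta$ and have unlimited time (Theorem 2).
- We find the optimal number of samples. When $\beta\to0$ we resolve the critical window. When $\beta$ is bounded below, our formula is exact up to a constant number of samples (Theorem 3).
- We show that reconstructing the first $k$ positions is asymptotically as hard as reconstructing a model with only $k$ items and dispersion $\beta n/k$, however large $n$ is (Theorem 4).

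The main tool is an exact likelihood ratio for two items that are consecutive in the center. In the Mallows model this ratio depends only on which item comes first. In the AP model a sample is more informative when the two items appear close together, so majority vote discards information.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 treats swap probabilities, Section 5 treats reconstruction, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Related Work

For the Mallows model with fixed dispersion, $\Theta(\log(n/\delta))$ samples are necessary and sufficient for failure probability $\delta$ (Caragiannis, Procaccia, and Shah 2016). Chierichetti et al. (2014) characterize its swap probabilities and give nearly matching conditions for reconstruction. Tang (2019) shows that, for fixed $n$ and dispersion $\theta$, maximum likelihood has error exponent $\ln\cosh(\theta/2)$. His lower bound, like ours, comes from transposing consecutive items.

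The AP model is a generalized Mallows model (Fligner and Verducci 1986). Busa-Fekete et al. (2019) give logarithmic bounds for learning the center of such models. These are order-of-magnitude bounds, and they do not describe the threshold when the parameters vary with $n$ and may vanish. We know of no earlier sharp threshold for the AP model, and of no earlier correction of the bound of De Stefani et al. Sharp exponents are known for ranking from independent pairwise comparisons (Chen, Gao, and Zhang 2022), whereas the comparisons within one of our samples are dependent.

Our algorithm is built from known components. Sorting approximately and then maximizing the likelihood by dynamic programming is the method of Braverman and Mossel (2009). The running time of QuickSort on a tournament is due to Ailon and Mohri (2010), and its accuracy under imprecise comparisons to Acharya et al. (2018). Our contribution to the algorithm is the proof that a window of constant width is essentially optimal for all $\beta$ and $T$.

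## 3 The AP Model

For a permutation $\pi$ of $[n]$, let $\pi_j$ be its $j$-th item. Given a second permutation $\sigma$, let $V_j$ count the indices $i<j$ such that $\pi_i$ comes after $\pi_j$ in $\sigma$. The AP distance is
$$d_{AP}(\pi,\sigma)=\sum_{j=2}^n\frac{n}{2(j-1)}V_j .$$

**Definition 1 (AP model).** *For $\beta>0$, the distribution $\mathcal M_{AP}(\beta,\pi)$ gives $\sigma$ a probability $P(\sigma)$ proportional to $\exp(-\beta d_{AP}(\pi,\sigma))$.*

Throughout we write
$$\lambda=\frac{\beta n}{2},\qquad \theta=\frac\beta2,\qquad \theta_j=\frac{\lambda}{j-1}.$$
In the analysis we label the items so that $\pi_i=i$.

The map $\sigma\mapsto(V_1,\dots,V_n)$ is a bijection onto $\prod_j\{0,\dots,j-1\}$. Hence the $V_j$ are independent, $V_1=0$, and for $j\ge2$
$$\Pr(V_j=v)\propto e^{-\theta_jv}\quad(0\le v<j),\qquad \Pr(V_j\ge v)\le e^{-\theta_jv}.\tag{1}$$
This gives the generative process of De Stefani et al.: insert the items in the order $1,\dots,n$, placing $j$ ahead of exactly $V_j$ earlier items. In particular, the restriction of $\sigma$ to $[k]$ follows the AP model on $k$ items with the same $\lambda$.

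The letters $c,C$ denote positive absolute constants that may change between occurrences. We often use
$$h(t)=\ln\cosh(t/2),\qquad t\ge0 .$$
This function is increasing, convex, $\frac12$-Lipschitz and of order $\min(t,t^2)$. Its convexity and the concavity of its derivative give
$$a\,h(t)\le h(at)\le a^2h(t)\qquad(a\ge1).\tag{2}$$

## 4 Swap Probabilities in $\mathcal M_{AP}(\beta,\pi)$

For $i<j$, let $p_{ij}$ be the probability that $j$ precedes $i$, and let $\ell_{ij}=\ln((1-p_{ij})/p_{ij})$.

Let $s_i=1$ if $i$ precedes $i+1$ in $\sigma$, and $s_i=-1$ otherwise. Let $D_i$ count the items of $[i-1]$ lying between $i$ and $i+1$ in $\sigma$. Put $Z_i=1-D_i/(i-1)\in[0,1]$, with $Z_1=1$.

**Lemma 1 (Exchange of consecutive items).** *Let $\sigma'$ be $\sigma$ with the items $i$ and $i+1$ exchanged. Then*
$$L_i:=\ln\frac{P(\sigma)}{P(\sigma')}=\theta_{i+1}s_iZ_i ,$$
*and $s_i,Z_i$ are functions of $(V_i,V_{i+1})$.*

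*Proof.* The case $i=1$ is immediate, so let $i\ge2$ and $(V_i,V_{i+1})=(u,v)$. We have $s_i=1$ exactly when $v\le u$, and then $D_i=u-v$. In that case the exchange turns $(u,v)$ into $(v,u+1)$ and changes no other $V_j$. Thus
$$L_i=\theta_{i+1}-(\theta_i-\theta_{i+1})D_i=\theta_{i+1}Z_i.$$
The case $s_i=-1$ follows by reversing the roles of $\sigma$ and $\sigma'$. ∎

By relabeling, $L_i$ is also the log-likelihood ratio of $\pi$ against the center with $i$ and $i+1$ transposed. It depends on the items above these two in the center only through their set.

Lemma 1 gives $p_{i,i+1}\ge1/(1+e^{\theta_{i+1}})$. Theorem 6 of De Stefani et al. asserts $p_{i,i+1}\le e^{-\beta n}$. For $\beta=4/n$ and $i=n-1$, our lower bound tends to $1/2$, while the asserted upper bound is $e^{-4}$. The last step of their proof uses $(a-1)/(b-1)\le a/b$ with $0<a<b<1$, where the inequality is reversed. The correct estimate is as follows.

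**Theorem 1 (Log-odds of a swap).** *For all $\beta>0$ and $1\le i<j\le n$, the probability $p_{ij}$ is nonincreasing in $j$, and*
$$c\,G(i,j)\le\ell_{ij}\le C\,G(i,j),\qquad G(i,j)=\lambda\,\frac{j-i}{j}+\min(\lambda,1)\ln\frac ji .$$

Given $T$ samples, the *margin* $M_{ij}$ is the number in which $i$ precedes $j$ minus the number in which $j$ precedes $i$. For $i<j$, the Chernoff bound, Theorem 1 and (2) give
$$\Pr(M_{ij}\le0)\le\big(4p_{ij}(1-p_{ij})\big)^{T/2}=e^{-Th(\ell_{ij})}\le e^{-cTh(G(i,j))}\le e^{-c(j-i)Th(\theta)}.\tag{3}$$

## 5 Reconstructing the Center Permutation

**Problem 1.** Given $T\ge1$ independent samples from $\mathcal M_{AP}(\beta,\pi)$, output $\pi$.

Let $R(n,\beta,T)$ be the least worst-case failure probability of a randomized estimator that knows $\beta$. Maximum likelihood with uniform tie-breaking attains it: this estimator is optimal for a uniformly random center, and its failure probability is the same for all centers. So $R$ is also the optimal failure probability for a uniformly random center.

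### 5.1 An optimal algorithm for $\beta>0$

The algorithm has one integer parameter $w$.

1. Run QuickSort with uniformly random pivots. Compare two items by the sign of their margin, using a fair coin for ties. Call the result the *pilot*.
2. Among the permutations $\tau$ that place every item within $w$ positions of its pilot position, output one that minimizes $\sum_{t=1}^Td_{AP}(\tau,\sigma^t)$. Break ties by a rule that refers to items only through their pilot positions.

**Theorem 2 (Optimal failure probability).** *For every $K\ge1$ there is $w=w(K)$ such that, for all $n\ge2$, $\beta>0$, $T\ge1$ and $\pi$, the algorithm fails with probability at most*
$$(1+n^{-K})\,R(n,\beta,T).$$
*It uses $O_K(Tn\log n)$ arithmetic operations in expectation.*

### 5.2 The optimal number of samples

Let $X,X'$ be independent with density proportional to $e^{-\lambda t}$ on $[0,1]$, and let $W=1-|X-X'|$. Integration shows that $W$ has density $\lambda\sinh(\lambda t)/(\cosh\lambda-1)$ on $[0,1]$. Define the rate
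$$I=-\ln E\left[\frac1{\cosh(\beta W/4)}\right].$$
Let $T^*(n,\beta,\delta)$ be the least $T\ge1$ with $R(n,\beta,T)\le\delta$, and let $\gamma=4\,\Gamma(\frac12)\approx7.09$.

**Theorem 3 (Sample complexity).** *Fix $A\ge2$. Let $n\to\infty$, with $\beta=\beta(n)>0$ and $n^{-A}\le\delta=\delta(n)\le1-1/A$. Put*
$$N=\frac{n}{\ln\frac1{1-\delta}},\qquad T_0=\frac{\ln N-\frac32\ln\ln N-\ln\gamma}{I}.$$

*(a) If $\beta\to0$, at any speed, then $T^*=T_0+o(1/I)$. More precisely, for every fixed real $z$,*
$$R\big(n,\beta,\lceil T_0+z/I\rceil\big)=(1+o(1))\big(1-(1-\delta)^{e^{-z}}\big).$$

*(b) If $\beta\ge\beta_0>0$, then $T^*=T_0+O(1)$, where the constant depends only on $A$ and $\beta_0$.*

*The same conclusions hold for the algorithm of Theorem 2.*

Every sequence $\beta(n)$ has a subsequence covered by (a) or (b). To make the rate explicit, put $\omega=EW$ and
$$\kappa=EW^2=\frac{\cosh\lambda-2\lambda^{-1}\sinh\lambda}{\cosh\lambda-1}+\frac2{\lambda^2}.$$
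Since $\sinh(\lambda t)/t$ is increasing, $W$ stochastically dominates the law with density $2t$. Hence $\omega\ge\frac23$ and $\frac12\le\kappa\le\omega\le1$. The proof gives $I\sim\kappa\beta^2/32$ in case (a) and $I=h(\theta)-O(1/n)$ in case (b). The leading terms are therefore:

| Regime | Leading term of $T^*$ |
|---|---|
| $\beta n\to0$ | $64\ln(n/\delta)/\beta^2$ |
| $\beta n$ constant | $32\ln(n/\delta)/(\kappa\beta^2)$ |
| $\beta n\to\infty$ and $\beta\to0$ | $32\ln(n/\delta)/\beta^2$ |
| $\beta$ constant | $\ln(n/\delta)/\ln\cosh(\beta/4)$ |

Step 2 is needed to attain these constants. For fixed $\delta$ and $\beta\to0$, the pilot alone needs at least $(\kappa/\omega^2-o(1))T^*$ samples (Appendix C.4). This ratio tends to $9/8$ as $\beta n\to0$.

### 5.3 Reconstructing the first $k$ positions

To estimate $(\pi_1,\dots,\pi_k)$, compute the pilot and keep its first $k$ items. Restrict the samples to these items and run the algorithm of Theorem 2, with $K=1$.

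**Theorem 4 (Top-$k$ reconstruction).** *Let $2\le k\le n$, $\beta>0$, $T\ge C$ and $R_k=R(k,\beta n/k,T)$. Every estimator of $(\pi_1,\dots,\pi_k)$ has worst-case failure probability at least $R_k$. The procedure above fails with probability at most*
$$\min\big\{R_k+Ck^{-c},\ Ck^2e^{-cTh(\lambda/k)}\big\}.$$

Thus, for fixed $\delta$ and $k\to\infty$, Theorem 3 holds for top-$k$ reconstruction with $(n,\beta)$ replaced by $(k,\beta n/k)$, uniformly in $n\ge k$.

The second bound shows what remains true of the earlier claim. For $\beta=\Omega(1/n)$, any *fixed* number of leading positions can be reconstructed with probability $1-1/n$ from $O(\lceil\log n/(\beta n)\rceil)$ samples.

## 6 Conclusion

The difficulty of exact reconstruction in the AP model is determined by tests between consecutive items at the bottom of the center. Analyzing these tests gives the sample complexity in every regime of $\beta$, and a nearly linear time algorithm attains it. Two natural next questions are the optimal AP distance from the center below the threshold, and the extension to rankings with ties.

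## A Proof of Theorem 1

Fix $i$. For $k\ge i$, let $U_k$ count the items of $[k]$ that come after $i$. It is a function of $V_i,\dots,V_k$, and $U_i=V_i$. Item $k+1$ precedes $i$ exactly when $V_{k+1}>U_k$. In that case $U_{k+1}=U_k$, and otherwise $U_{k+1}=U_k+1$.

**Lemma 2.** *For $0\le u\le k-2$, $\Pr(U_k=u+1)\ge e^{-\lambda/(k-u-1)}\Pr(U_k=u)$.*

*Proof.* Restrict $\sigma$ to $[k]$, so that $U_k=u$ means that $i$ is in position $r=k-u$. Exchanging $i$ with its immediate predecessor is a bijection from $\{U_k=u\}$ to $\{U_k=u+1\}$. It increases the probability if the predecessor is larger than $i$, and multiplies it by $e^{-\theta_i}$ otherwise. This settles $i=1$. For $i\ge2$, by Jensen's inequality, it suffices to show that the predecessor is smaller than $i$ with conditional probability at most $(i-1)/(r-1)$.

Condition further on the position $r_0\le i$ at which $i$ was inserted, and on the set of later items inserted ahead of it. An item inserted ahead of $i$, while $i$ is in position $t$, chooses among $t$ slots. The slot next to $i$ is the most likely one, and these choices are conditionally independent. The final predecessor is smaller than $i$ only if that slot is never chosen. This has probability at most $\prod_{t=r_0}^{r-1}(1-1/t)=(r_0-1)/(r-1)$. ∎

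**Monotonicity.** Let $F_k=\{V_{k+2}\le U_k<V_{k+1}\}$ be the event that $k+1,i,k+2$ appear in this order. Exchanging $k+1$ and $k+2$ maps it onto the event that they appear in the opposite order. Lemma 1 gives
$$p_{i,k+1}-p_{i,k+2}=E\big[\mathbf 1_{F_k}(1-e^{-\theta_{k+2}Z_{k+1}})\big]\ge0,\tag{4}$$
where $Z_{k+1}=(k-V_{k+1}+V_{k+2})/k$ on $F_k$.

**Consecutive items.** Pairing $\sigma$ with $\sigma'$ in Lemma 1, and using concavity,
$$1-2p_{i,i+1}=E\tanh(\theta_{i+1}Z_i/2)\ge\tanh(\theta_{i+1}/2)\,EZ_i.\tag{5}$$
With probability at least $1/4$ we have $V_i\le(i-1)/2$ and $V_{i+1}\le i/2$, and then $Z_i\ge1/2$. So $EZ_i\ge1/8$ and
$$\ell_{ij}\ge\ell_{i,i+1}\ge c\min(\theta_{i+1},1).\tag{6}$$
Put $a_j=-\ln(2p_{ij})\ge0$. Since $\ell_{ij}=\ln(2e^{a_j}-1)$, we have $a_j\le\ell_{ij}\le2a_j$.

**Upper bound.** We have $p_{i,i+1}\ge e^{-\theta_{i+1}}/2$. Since $\Pr(F_k)\le p_{i,k+1}$, (4) gives $p_{i,k+2}\ge e^{-\theta_{k+2}}p_{i,k+1}$. Hence
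$$a_j\le\sum_{k=i+1}^j\theta_k\le2\lambda\ln(j/i).$$
This is at most $CG(i,j)$ if $\lambda\le1$ or $j\le2i$.

In the remaining case, each slot for item $j$ has probability at least $e^{-\lambda}/j$. The expected number of slots ahead of $i$ is at least $E[i-V_i]\ge i/2$. So $a_j\le\lambda+\ln(j/i)\le2G(i,j)$.

**Lower bound for small $j$.** Let $k_0=\lceil8(1+\lambda)\rceil$ and $m=\max(i,k_0)+1$. Suppose $j\le m$.

If $i\ge k_0$, then $j=i+1$ and $G(i,j)\le2\theta_{i+1}\le1$, so (6) suffices. If $i<k_0$ and $\lambda<1$, then $j\le17$ and $G(i,j)\le C\lambda$, so (6) again suffices.

Otherwise $\theta_j\ge1/17$ and $G(i,j)\le18\theta_j(j-i)$. Put $q=e^{-\theta_j}$. For $i\le k<j$, (1) gives $\Pr(V_{k+1}>U_k\mid U_k)\le q^{U_k+1}\le q$. Therefore $E[q^{U_{k+1}}\mid U_k]\le q(2-q)q^{U_k}$, and
$$p_{ij}\le qE q^{U_{j-1}}\le(q(2-q))^{j-i}\le e^{-c\theta_j(j-i)}.$$
So $\ell_{ij}\ge c\theta_j(j-i)-\ln2$. Also $\ell_{ij}\ge c$ by (6). Together these give $\ell_{ij}\ge cG(i,j)$.

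**Lower bound for $j>m$.** We have $G(i,j)\le G(i,m)+G(m,j)$ and $a_j\ge a_m\ge cG(i,m)$. It remains to prove $a_j\ge cG(m,j)$.

Fix $m-1\le k\le j-2$. Write $U=U_k$, $V=V_{k+1}$ and $V'=V_{k+2}$, which are independent. Let $p=p_{i,k+1}=\Pr(U<V)$ and $b=\lfloor k/(8(1+\lambda))\rfloor\ge1$. Then $b\le k/8$, $\lambda b/k\le1/8$ and $b\ge k/(16(1+\lambda))$.

Lemma 2 gives $\Pr(U<b)\le e^{1/4}\Pr(b\le U<2b)$. By (1), $\Pr(V<2b)\le e^{1/4}\Pr(2b\le V<4b)$, so $\Pr(V\ge2b)\ge1/3$. Hence $\Pr(U<b)\le4\Pr(b\le U<2b,\ U<V)$. For every $t\ge2b$ it follows that
$$\Pr(b\le U<t,\ U<V)\ge\tfrac15\Pr(U<t,\ U<V).\tag{7}$$

Next, $\Pr(V'=0)\ge\max\{1/(k+2),\,1-e^{-\theta_{k+2}}\}\ge c/b$. Thus $\Pr(V'=v)\ge c/b$ for $0\le v\le b$. In (4), use $1-e^{-\theta_{k+2}Z}\ge c\lambda Z/k$ and sum over these values of $V'$:
$$p-p_{i,k+2}\ge\frac{c\lambda}{k}\,E\left[\mathbf 1\{b\le U<V\}\frac{k-V+b}{k}\right].\tag{8}$$

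Keep only the term $b/k$ and apply (7) with $t=k$. This gives $a_{k+2}-a_{k+1}\ge c\min(\lambda,1)/k$. Summing over $k$,
$$a_j\ge c\min(\lambda,1)\ln(j/m).$$
If $\lambda\le6$ we are done, because $(j-m)/j\le\ln(j/m)$.

If $\lambda>6$ we still need $a_j\ge c\lambda(j-m)/j$. When $p_{ij}\le2e^{-\lambda/2}$, we have $a_j\ge\lambda/2-\ln4\ge\lambda/4$. Otherwise, for every $k$ in our range,
$$\Pr(k/2\le U<V)\le e^{-\lambda/2}\le p/2.$$
By (7), $\Pr(b\le U<k/2,\ U<V)\ge p/10$. Given $U=u<k/2$ and $V>u$, the mass function of $V$ is decreasing, so the conditional mean of $k-V$ is at least $(k-u-1)/2\ge k/8$. Now (8) gives $a_{k+2}-a_{k+1}\ge c\lambda/k$. Summing over $k$ completes the proof. ∎

## B Proof of Theorem 2

Let $Y_i$ be the sum of $L_i$ over the $T$ samples. Define
$$\varepsilon_i=\Pr(Y_i<0)+\tfrac12\Pr(Y_i=0),\qquad e^{-I_i}=Ee^{-L_i/2}=\sum_\sigma\sqrt{P(\sigma)P(\sigma')}.$$
We have
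$$e^{-I_i}=E\left[\frac1{\cosh(\theta_{i+1}Z_i/2)}\right],\qquad h(\ell_{i,i+1})\le I_i\le h(\theta_{i+1}).\tag{9}$$
The identity follows by pairing $\sigma$ with $\sigma'$, and it implies the upper bound. The lower bound is Cauchy–Schwarz on each of the events $s_i=\pm1$.

Let $Q_i(\sigma)=e^{I_i}\sqrt{P(\sigma)P(\sigma')}$. Under this distribution $L_i$ is symmetric about $0$, and for every function $f$,
$$Ef(Y_i)=e^{-TI_i}E_{Q_i}\big[e^{Y_i/2}f(Y_i)\big].\tag{10}$$

**Lemma 3.** *If $B\subseteq[n-1]$ contains no two consecutive integers, then $1-R\le\prod_{i\in B}(1-\varepsilon_i)$. Moreover,*
$$\varepsilon_i\ge\frac{c\,e^{-\theta_{i+1}-TI_i}}{\sqrt{1+Th(\theta_{i+1})}}.$$

*Proof.* Maximum likelihood fails if some $Y_i<0$. If $Y_i=0$ for $r$ indices of $B$, then by Lemma 1 all $2^r$ products of the corresponding transpositions have the same likelihood as $\pi$. The conditional success probability is then at most $2^{-r}$. The variables $Y_i$, $i\in B$, are independent, which proves the first claim.

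Put $t=\theta_{i+1}$. By (10) and symmetry, $\varepsilon_i=\frac12e^{-TI_i}E_{Q_i}e^{-|Y_i|/2}$. Let $Y',Y''$ be the sums of $L_i$ over two disjoint groups of $\lfloor T/2\rfloor$ samples. Under $Q_i$, the variables $Y'$ and $-Y''$ are i.i.d. By Chebyshev's inequality, each lies in $[-t\sqrt T,t\sqrt T]$ with probability at least $1/2$.

Cover this range by $r\le C\sqrt{1+Th(t)}$ disjoint intervals of length $1+t$. By Cauchy–Schwarz, $Y'$ and $-Y''$ fall in the same interval with probability at least $1/(4r)$. Then $|Y_i|\le1+2t$, allowing for one leftover sample. This proves the second claim. ∎

Put $y=Th(\theta)$. For $i\ge n/2$, (2) gives $Th(\theta_{i+1})\le4y$, and $\theta_{i+1}\le2h(\theta_{i+1})+2\le8y+2$. We can choose at least $n/6$ such indices with no two consecutive. So for an absolute constant $C_1$,
$$R\ge ce^{-C_1y},\qquad 1-R\le\exp(-cne^{-C_1y}).\tag{11}$$

**Accuracy of the pilot.** Suppose $M_{ij}>0$ whenever $j-i>w/2$. If QuickSort places $j$ before $i<j$, then either $j$ beat $i$, or $j$ beat a pivot that beat $i$. In both cases $j-i\le w$. So every item is within $w$ positions of its true position, and $\pi$ belongs to the set $\mathcal C$ searched in step 2. By (3),
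$$\Pr(\pi\notin\mathcal C)\le n^2e^{-cwy}.$$

**Failure probability.** The algorithm commutes with relabeling of the items, so we may take $\pi$ uniformly random. Given the samples and the algorithm's coins, the output maximizes the posterior probability over $\mathcal C$. Its success probability is therefore at least the probability that maximum likelihood succeeds and $\pi\in\mathcal C$. Hence it fails with probability at most $R+\Pr(\pi\notin\mathcal C)$.

If $y>\ln n/(2C_1)$, the first bound in (11) gives $n^2e^{-cwy}\le n^{-K}R$ for a sufficiently large $w(K)$.

If $y\le\ln n/(2C_1)$, the second bound gives $R\ge1-e^{-c\sqrt n}$. Then $(1+n^{-K})R\ge1$ for $n\ge n_0(K)$, and there is nothing to prove. Taking $w\ge n_0(K)$ covers smaller $n$, since $\mathcal C$ then contains every permutation.

**Running time.** On any tournament, randomized QuickSort makes $O(n\log n)$ comparisons in expectation (Ailon and Mohri 2010, Theorem 3). Each comparison costs $O(T)$.

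Call a set $S$ *admissible* if it contains the first $|S|-w$ items of the pilot and is contained in its first $|S|+w$ items. There are at most $4^w$ admissible sets of each size. A permutation belongs to $\mathcal C$ exactly when all its prefix sets are admissible. Step 2 is thus a shortest path problem on a layered graph with $O_w(n)$ arcs. Up to the factor $n/2$, appending $a$ to a nonempty $S$ costs
$$|S|^{-1}\sum_t\#\{b\in S: a\text{ precedes }b\text{ in }\sigma^t\}.$$
Standard inversion counting computes, in total time $O(Tn\log n)$, the count for every $a$ when $S$ is the set of its pilot predecessors. The set $S$ of any arc appending $a$ differs from that set in $O(w)$ items. So each arc cost takes $O(wT)$ further operations. ∎

## C Proof of Theorem 3

Constants in this appendix may depend on $A$ and, in case (b), on $\beta_0$. Write
$$x=TI,\qquad x_0=T_0I,\qquad\mu=\ln\frac1{1-\delta},\qquad\Lambda(x)=\frac{ne^{-x}}{\gamma x^{3/2}}.$$
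Then $\delta\le\mu\le C\delta$ and $\Lambda(x_0)\sim\mu$. Also $(1-o(1))\ln n\le x_0\le C\ln n$, and $I\le h(\theta)$.

Call a pair $i<j$ *close* if $(j-i)/j\le d/n$. By Theorem 1 we can fix the constant $d$ so that every other pair has $\ell_{ij}\ge10\theta$. A close pair satisfies $j-i\le d$ and $i\ge n/d-d$.

### C.1 Case (a): tests between consecutive items

Let $T=\lceil T_0+z/I\rceil$. As $I\to0$, we have $x=x_0+z+o(1)$ and $\Lambda:=\Lambda(x)\sim\mu e^{-z}=O(1)$.

**A coupling.** The variable $V_j$ is distributed as $\lfloor(j-1)X_j'\rfloor$, where $X_j'$ has density proportional to $e^{-\lambda t}$ on $[0,j/(j-1))$. The $u$-quantile of this exponential law truncated at $a$ is $-\lambda^{-1}\ln(1-u+ue^{-\lambda a})$, whose derivative in $a$ lies in $[0,1]$. Quantile coupling therefore gives independent copies $X_j$ of $X$ with $|V_j/(j-1)-X_j|\le1/(j-1)$. In particular,
$$Z_i=1-|X_i-X_{i+1}|+O(1/i).\tag{12}$$
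The density of $X$ is at most $1+\lambda=o(n)$. So, uniformly for $i\ge n/d-d$, with probability $1-o(1)$ the values $V_i,V_{i+1},V_{i+2}$ are distinct and ordered as $X_i,X_{i+1},X_{i+2}$.

**The exponents.** Let $J(t)=-\ln E[1/\cosh(tW/2)]$, so that $I=J(\theta)$. Uniformly in $\lambda$, as $t\to0$,
$$J(t)\sim\kappa t^2/8,\qquad J'(t)\sim\kappa t/4.$$
The map $u\mapsto1/\cosh(tu/2)$ is $O(t^2)$-Lipschitz on $[0,1]$. By (9) and (12), $I_i=J(\theta n/i)(1+O(1/n))$ for $i\ge n/d-d$. Since $tJ'(t)/J(t)\to2$, uniformly for $i\ge n/2$,
$$TI_i=x(n/i)^{2+o(1)}+o(1).\tag{13}$$
For $i<n/2$ we have $I_i\ge3I$. This follows from the preceding estimate if $(i,i+1)$ is close, and from (9) otherwise. Since $\Pr(Y_i\le0)\le e^{-TI_i}$, these indices have total probability at most $ne^{-3x}=o(\Lambda)$.

**One test.** Let $i\ge n/2$. Under $Q_i$, the variable $L_i$ has mean zero and absolute value at most $2\theta$. Its variance is $(1+o(1))\kappa\theta_{i+1}^2=(8+o(1))I_i$, because $Q_i/P\to1$ uniformly. By the Berry–Esseen theorem, the distribution function of $Y_i$ under $Q_i$ is within $O(T^{-1/2})$ of that of a centered normal with variance $(8+o(1))TI_i$.

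The function $t\mapsto e^{t/2}\mathbf 1\{t\le0\}$ has total variation $2$ and integral $2$. Its normal expectation is therefore asymptotic to twice the normal density at zero, that is, to $2/(\gamma\sqrt{TI_i})$. The error $O(T^{-1/2})$ is negligible because $I_i\to0$. The same holds with a strict inequality. By (10),
$$\Pr(Y_i\le0)\sim\Pr(Y_i<0)\sim\frac{2e^{-TI_i}}{\gamma\sqrt{TI_i}}.$$
For $i=n-r$, (13) gives $TI_i\ge x+xr/n-o(1)$. When $r=O(n/x)$, it gives $TI_i=x+2xr/n+o(1)$. Hence
$$\sum_{i\ge n/2}\Pr(Y_i\le0)\sim\frac{2e^{-x}}{\gamma\sqrt x}\cdot\frac n{2x}=\Lambda .$$

**Two neighboring tests.** Let $g(u,v)=\operatorname{sign}(u-v)(1-|u-v|)$. The coupling and the antisymmetry of $g$ give
$$E[s_iZ_is_{i+1}Z_{i+1}]=-E\Big[\big(E[g(X,X')\mid X]\big)^2\Big]+o(1)\le o(1).$$
Thus $E[(e^{-L_i/2}-1)(e^{-L_{i+1}/2}-1)]\le o(\theta^2)$, and $Ee^{-(L_i+L_{i+1})/2}\le1-(2-o(1))I$. By Markov's inequality,
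$$\Pr(Y_i\le0,\ Y_{i+1}\le0)\le e^{-(2-o(1))x}.$$

**All tests.** We use the following case of Theorem 1 of Arratia, Goldstein, and Gordon (1989). If each event $H_i$ is independent of the family $\{H_j:|j-i|\ge2\}$, then
$$\Big|\Pr(\text{no }H_i\text{ occurs})-e^{-\sum_i\Pr(H_i)}\Big|\le\sum_{|i-j|\le1}\Pr(H_i)\Pr(H_j)+\sum_{|i-j|=1}\Pr(H_i\cap H_j).$$
By Lemma 1 it applies to the events $\{Y_i\le0\}$, $i\ge n/2$, and to their strict versions. The right side is at most $ne^{-(2-o(1))x}=o(\Lambda)$. Therefore
$$\Pr(\exists i:Y_i\le0)\sim\Pr(\exists i:Y_i<0)\sim1-e^{-\Lambda}.\tag{14}$$
Maximum likelihood fails when some $Y_i<0$, so $R\ge(1-o(1))(1-e^{-\Lambda})$.

### C.2 Case (a): the matching upper bound

It suffices to exhibit one estimator, which may use $\beta$. Put $M=T\theta(3\omega-1)/12>0$. Call a permutation $\tau$ *accepted* if the following hold, with margins oriented as in $\tau$:

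1. every pair that is not consecutive in $\tau$ has margin greater than $M$;
2. every consecutive pair has margin at least $-M$;
3. transposing any consecutive pair strictly lowers the likelihood.

At most one permutation is accepted. Indeed, by conditions 1 and 2, a pair ordered differently by two accepted permutations is consecutive in both. So the two permutations differ by disjoint transpositions of consecutive items. A transposed pair has the same set of items above it in both. By Lemma 1, condition 3 cannot hold for both.

We now bound the probability that $\pi$ violates condition 1 or 2. For $i\ge n/d-d$, (5) and (12) give
$$1-2p_{i,i+1}=\theta_{i+1}(\omega/2+o(1)).\tag{15}$$
The range of three numbers is half the sum of their pairwise distances. So three copies of $X$ have expected range $\frac32(1-\omega)$. By (4) with $k=i$, the coupling and exchangeability,
$$p_{i,i+1}-p_{i,i+2}=\theta_{i+1}\Big(\tfrac16\big(1-\tfrac32(1-\omega)\big)+o(1)\Big).$$
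By monotonicity, for $j\ge i+2$,
$$1-2p_{ij}\ge\theta\big(\omega-\tfrac16-o(1)\big).$$

Thus a close pair violates its condition only if its margin falls at least $T\theta(9\omega-1-o(1))/12$ below its mean. By Hoeffding's inequality this has probability at most
$$\exp\left(-(1-o(1))\frac{T\theta^2(9\omega-1)^2}{288}\right)\le e^{-(25/24-o(1))x}.$$
Here we used $x\sim T\kappa\theta^2/8$, $\kappa\le\omega$, and $(9\omega-1)^2/(36\omega)\ge25/24$ for $\omega\ge2/3$. There are at most $dn$ close pairs, so they contribute $o(\Lambda)$.

Every other pair has mean margin at least $T\tanh(5\theta)\ge4T\theta$, while $M\le T\theta/6$. These pairs contribute at most $n^2e^{-9T\theta^2/2}\le n^2e^{-36x}=o(\Lambda)$.

Condition 3 is covered by (14). Hence outputting the accepted permutation fails with probability at most $(1+o(1))(1-e^{-\Lambda})$, which proves the formula for $R$. Since $\mu$ is bounded, the formula gives $R<\delta$ eventually for each $z>0$, and $R>\delta$ eventually for each $z<0$. As $R$ is nonincreasing in $T$, we get $T^*=T_0+o(1/I)$. Theorem 2 transfers both conclusions to the algorithm.

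### C.3 Case (b)

By (1), $\theta_jV_j$ is stochastically dominated by a standard exponential variable, and so is $\lambda X$. Since $h$ is $\frac12$-Lipschitz,
$$e^{-I}\le e^{-h(\theta)}\big(Ee^{\theta X/2}\big)^2\le e^{-h(\theta)}\big(1-\tfrac1{2n}\big)^{-2}.$$
So $I=h(\theta)-O(1/n)\ge c$ and $T_0=O(\ln n)$. Below, $C_2$ is a sufficiently large constant.

**Upper bound.** Let $T=\lceil T_0+C_2\rceil$. On $\{s_i=1\}$ we have $D_i\le V_i$, and this event has probability at least $1/2$. So for $i\ge3$,
$$e^{-\ell_{i,i+1}}=E[e^{-L_i}\mid s_i=1]\le e^{-\theta_{i+1}}\Big(1+2E\big[e^{\theta_iV_i/(i-1)}-1\big]\Big)\le e^{-\theta_{i+1}}\Big(1+\frac2{i-2}\Big).$$
Every close pair therefore has $\ell_{ij}\ge\theta n/i-O(1/n)$. Use $\binom Tr\le2^T/\sqrt T$, sum a geometric series, and apply (2):
$$\Pr(M_{ij}\le0)\le\frac{e^{-Th(\ell_{ij})}}{\sqrt T(1-e^{-\ell_{ij}})}\le\frac{Ce^{-xn/i}}{\sqrt T}.$$
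Also $\sum_{i<n}e^{-xn/i}\le e^{-x}\sum_{r\ge1}e^{-xr/n}\le ne^{-x}/x$. Sorting by majority succeeds when all margins are positive. Applying (3) to the pairs that are not close, we obtain
$$R\le C\sqrt I\,\Lambda(x)+n^2e^{-10x}\le C\sqrt I\,e^{-C_2I}\mu+o(\delta)\le\delta/2.$$
By Theorem 2, the algorithm fails with probability at most $\delta$.

**Lower bound.** Let $T=\lfloor T_0-C_2\rfloor$. We may assume $T\ge1$. Then $I\le x_0$, so $\theta=O(\ln n)$. For $i\ge n-n/\ln n$, (2) and (9) give
$$TI_i\le Th(\theta_{i+1})\le x+O(1),\qquad\theta_{i+1}\le2I+O(1).$$
Choose $B$ to contain at least $n/(3\ln n)$ such indices, no two consecutive. Lemma 3 gives
$$\sum_{i\in B}\varepsilon_i\ge\frac{cne^{-x-2I}}{(\ln n)^{3/2}}\ge c\mu e^{(C_2-2)I}>\mu .$$
Hence $1-R<e^{-\mu}=1-\delta$, and $T^*>T$. ∎

### C.4 The pilot alone

Let $\beta\to0$. QuickSort compares every two items that are consecutive in its output. So the pilot equals $\pi$ only if every vote on a pair $(i,i+1)$ is correct.

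Such a vote is the likelihood ratio test for a coin with log-odds $\pm\ell_{i,i+1}$. The second part of the proof of Lemma 3 applies to it, with $\ell_{i,i+1}$ and $h(\ell_{i,i+1})$ in place of $\theta_{i+1}$ and $I_i$. By (15), $\ell_{i,i+1}\sim\omega\theta$ for $i\ge n-n/\ln n$. Votes on disjoint consecutive pairs are independent. Therefore the pilot succeeds with probability $o(1)$ if $T\omega^2\theta^2/8\le(1-\eta)\ln n$ for a fixed $\eta>0$. This gives the ratio $\kappa/\omega^2$ stated in Section 5.2.

## D Proof of Theorem 4

**Lower bound.** Given samples on $k$ items and the value of $\lambda$, we can insert $n-k$ further items by the generative process. So an estimator of the first $k$ positions yields an estimator for the $k$-item model, with no larger worst-case failure probability.

**Upper bound.** Put $y=Th(\lambda/k)$. Suppose $M_{ij}>0$ for all $i\le k<j$. Then neither a direct comparison nor a pivot can place such a $j$ before such an $i$, so the first $k$ items of the pilot form the set $[k]$. We claim that this condition fails with probability at most $Ce^{-cy}$. We may assume that $y$ exceeds a large constant.

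For $j\le2k$ we have $G(i,j)\ge(j-i)\lambda/(2k)$. By (2) and (3), these pairs contribute at most $\sum_{r\ge1}re^{-cry}\le Ce^{-cy}$.

For $j>2k$ we have $G(i,j)\ge\lambda/2+\min(\lambda,1)\ln(j/k)$. The function $h$ is superadditive, so (2) gives
$$Th(G(i,j))\ge ky/2+c\min\{y,Th(1)\}\ln(j/k).$$
Since $y$ and $T$ are large, (3) bounds the probability for this pair by $e^{-cky}(k/j)^2$. These pairs contribute at most $k^2e^{-cky}\le Ce^{-cy}$, which proves the claim.

When the selected set is $[k]$, the procedure agrees with the algorithm of Theorem 2 run on the samples restricted to $[k]$. By a union bound, it fails with probability at most
$$(1+1/k)R_k+Ce^{-cy}.$$
Applying (3) to the $k$-item model gives $R_k\le k^2e^{-cy}$, which proves the second bound of the theorem.

For the first bound, if $y>\ln k/(2C_1)$ then $Ce^{-cy}\le Ck^{-c}$. Otherwise (11) gives $R_k\ge1-e^{-c\sqrt k}$, so $R_k+Ck^{-c}\ge1$ and the bound is trivial. ∎
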